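# Chaotic pairs and stochastic symmetry in a lattice Gaussian Potts-Hopfield model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian Potts-Hopfield model with $m\ge2$ patterns on $\mathbb Z^d$, for summable long-range kernels with a large range parameter. Its couplings are centred and frustrated, but not independent. On $\mathbb Z$, for a Baire-generic kernel in a class of slowly decaying kernels, we prove the chaotic pairs scenario of Newman and Stein at all low positive temperatures. Every periodic metastate is non-atomic, and each of its Gibbs states is the symmetric mixture of one pair of pure states (for Potts spins, one orbit under colour permutations). For a class of kernels decaying as $|x|^{-d-s}$, with $0<s<\min(1,d/2)$, we prove the same for ground states in every dimension. At low positive temperatures these power laws have uncountably many pure states and non-atomic metastates, and one orbit is selected up to a small error in the order parameter.

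## 1 Introduction

We consider a lattice version of the Gaussian Hopfield model of Bovier, van Enter and Niederhauser [BvEN], and of its Potts extension by van Enter and Schaap [vES]. In these mean-field models the law of the patterns is rotation invariant, although no single realization is. This stochastic symmetry produces a continuum of pure states. In each large volume the disorder selects one orbit of them under the exact symmetry of the Hamiltonian, and the choice changes with the volume.

The models were designed to illustrate the chaotic pairs scenario of Newman and Stein [NS]. That scenario concerns finite-dimensional spin glasses, where pure states are extremal solutions of the DLR equations. It says that the metastate is spread over infinitely many Gibbs states, each consisting of a single pair of pure states. It is class 2 in the classification of [NRS], where all four classes are listed as open possibilities. We ask whether the stochastic symmetry is still broken on a lattice, and whether it then realizes this scenario.

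We take couplings $J(x-y)\,\xi_x\cdot\xi_y$, with i.i.d. Gaussian vectors $\xi_x$ and a summable kernel $J$ of large range. Our main result, theorem 4.1, gives a positive answer on $\mathbb Z$ for a generic slowly decaying kernel, at all low positive temperatures. For Ising spins every periodic metastate has the form
$$\kappa_\xi=\int\delta_{\frac12(\mu_{\xi,u}+\mu_{\xi,-u})}\,\lambda(du),$$
where the $\mu_{\xi,u}$ are extremal Gibbs measures and $\lambda$ is a rotation invariant law on $\mathbb R^m\setminus\{0\}$. Apart from products of non-interacting systems, we know of no earlier stationary model on $\mathbb Z^d$ with a summable interaction for which a non-atomic metastate on single pairs has been established at positive temperature.

For a class of power laws $|x|^{-d-s}$ with $0<s<\min(1,d/2)$ we obtain the scenario for ground states (theorem 3.1). At low positive temperatures we obtain a continuum of pure states and non-atomic metastates (theorem 4.2). On the chain the bound $s<1/2$ in theorem 4.2 cannot be improved (Appendix B).

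There are two limits to these results. For power laws at positive temperature we do not prove that the selected states are extremal, since we cannot decide whether a given power law lies in the generic set. We also prove nothing about finite-range interactions or independent couplings.

Earlier finite-dimensional examples of dispersed metastates, such as the random field Ising model, have finitely many atoms [AW, R]. The highly disordered model [NS2] concerns ground states, with couplings rescaled with the volume. Metastates on a continuum are known in further mean-field models [KK]. The Kac-Hopfield chain was studied in [BGP], and long-range order for a discrete symmetry in random fields with power-law interactions in [COP, DHM]. For independent long-range Gaussian couplings, spin-glass order and replica symmetry breaking have recently been proved [LR1, LR2]. Our result supplies the competing scenario.

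The proof has three parts. A comparison with reflected blocks shows that there is little weight at long non-constant wavelengths (Appendix A). It combines the block method of [LP], a reflection in the spirit of [FILS], and Talagrand's transport inequality [T]. A Gaussian integration by parts, as in [AW, C], shows that certain spatial averages do not fluctuate within a Gibbs state. Finally, for generic kernels the order parameter determines the pure state, and these averages determine it up to a colour permutation. The use of generic interactions goes back to [I].

## 2 Notations and definitions

Fix $q\ge2$ and $m\ge2$. The spins are $\sigma_x\in\{1,\dots,q\}$, $x\in\mathbb Z^d$. Let $e^1,\dots,e^q\in\mathbb R^{q-1}$ be the unit vectors of a regular simplex. The patterns $\xi_x$ are i.i.d. with the standard Gaussian law $\gamma$ on $\mathbb R^m$, and $\mathbf P$ is their joint law. Let $V$ be the Euclidean space of real $m\times(q-1)$ matrices, and put
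$$S_x=\xi_x(e^{\sigma_x})^{T},\qquad \phi_x=\sum_yJ(x-y)S_y,\qquad H=-\frac12\sum_{x,y}J(x-y)\,S_x\cdot S_y .$$
Up to a spin-independent term and a positive factor, $H$ equals $-\sum J(x-y)\,\xi_x\cdot\xi_y\,\delta(\sigma_x,\sigma_y)$. Note that $|S_x|=|\xi_x|$.

An element $u\in V$ is determined by the vectors $ue^a\in\mathbb R^m$. The group $O(m)$ rotates these vectors and the group $\mathfrak S_q$ permutes them. We write $[u]$ for the $\mathfrak S_q$-orbit of $u$.

**Kernels.** Let $\Delta$ be the lattice Laplacian and $\omega(p)=\sum_i2(1-\cos p_i)$. For a probability measure $w$ on $[0,\infty)$ put
$$J(x)=\int e^{\ell^2\Delta}(0,x)\,w(d\ell),\qquad f(t)=\int(1-e^{-\ell^2t})\,w(d\ell).$$
Then $\sum_xJ(x)=1$, $\hat J=1-f(\omega)$, and $f$ is increasing and concave. Fix $K\ge2$. For a range $R\ge1$ consider the following conditions, for all $t>0$:
$$f(t)\ge K^{-1}\min\{1,(R^2t)^{s/2}\},\qquad 1-f(t)\le K(R^2t)^{-1},\tag{1}$$
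$$f(t)\le K(R^2t)^{s/2}.\tag{2}$$
They imply $J>0$, and $J(0)\to0$ as $R\to\infty$. We use two classes.

- The *power laws* $\mathcal P_R$ satisfy (1) and (2) for a fixed $0<s<\min(1,d/2)$.
- The *slowly decaying kernels* $\mathcal K_R$ satisfy (1) with $s=1/4$. This is a closed set for weak convergence of $w$, hence a Baire space. The map $w\mapsto J$ is continuous into $\ell^1$.

For suitable $K=K(s)$, the class $\mathcal P_R$ contains $w((t,\infty))=\min\{1,(R/t)^s\}$, for which $J(x)\asymp|x|^{-d-s}$ at infinity. For $d=1$ and $R\ge2$ it also contains $J(x)\propto(R+|x|)^{-1-s}$. Indeed, this kernel is a mixture of the resolvent kernels $\tanh(\tau/2)e^{-\tau|x|}$, with density proportional to $\tau^se^{-R\tau}\coth(\tau/2)$. Hence $f(t)$ is the mean of $t/(t+4\sinh^2(\tau/2))$, which gives (1) and (2).

**The mean-field functional.** Throughout, $1\le\beta\le\infty$. At $\beta=\infty$ we read $\beta^{-1}\log\sum e^{\beta(\cdot)}$ as a maximum, and Gibbs measures as measures on ground states. Put
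$$\Psi_u(v)=\frac1\beta\log\sum_{a=1}^qe^{\beta\,v\cdot ue^a},\qquad \psi(u)=\int\Psi_u\,d\gamma-\frac12|u|^2 .$$
Let $\mathcal M$ be the compact set of maximizers of $\psi$. We call $\beta$ *ordered* if $0\notin\mathcal M$. Expanding at $u=0$ shows that every $\beta>q-1$ is ordered. The gap $\max\psi-\psi(0)$ is nondecreasing in $\beta$.

**Stationary Gibbs laws.** A stationary Gibbs law is a translation invariant law $\nu$ of $(\xi,\sigma)$ with marginal $\mathbf P$, such that $\nu(\cdot\,|\,\xi)$ is a.s. a Gibbs measure. Let $\mathcal I$ be the invariant $\sigma$-field. By ergodicity of $\mathbf P$ it is independent of $\xi$. Up to null sets, its events depend only on $\xi$ and the spins outside any finite set. Conditioning on such an event therefore gives another stationary Gibbs law.

The order parameter is the spatial average
$$M=\lim_{\Lambda\uparrow\mathbb Z^d}|\Lambda|^{-1}\sum_{x\in\Lambda}S_x=\mathbf E_\nu[S_0\,|\,\mathcal I],$$
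taken along centred cubes. It satisfies $|M|\le\sqrt m$. The spectral measure $\rho$ is defined by $\mathbf E_\nu\,S_0\cdot S_x=\int e^{ip\cdot x}\rho(dp)$. It has mass $m$, and $\rho(\{0\})=\mathbf E_\nu|M|^2$.

**Metastates.** Let $\mu_N$ be the Gibbs measure on the torus of side $N$, with the periodized kernel. At $\beta=\infty$ it is uniform on the ground states. A *metastate* is a kernel $\kappa_\xi$ such that $\mathbf P(d\xi)\kappa_\xi(d\mu)$ is a subsequential limit of the law of $(\xi,\mu_N)$.

This limit is translation invariant and is supported on $\mathfrak S_q$-invariant Gibbs measures [AW, NS]. It is also invariant under rotating all patterns while keeping $\mu$ fixed. Drawing $\sigma$ from $\mu$ gives a stationary Gibbs law, the *law of the metastate*.

If all metastates are non-atomic, then along every deterministic sequence of volumes $\mu_N$ has a.s. uncountably many limit points. Indeed, on the event that $\mu_N$ eventually avoids a given open set, a metastate obtained from that sequence gives the set no mass. Every point in the support of $\kappa_\xi$ is thus a limit point.

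The following estimate is proved in Appendix A.

**Lemma 2.1.** *There are $C,\eta>0$ and a function $\delta(R)\to0$, depending only on $d,q,m,s,K$, with $\eta$ independent of $q$ and $m$, such that the following holds. For $w\in\mathcal P_R$ or $w\in\mathcal K_R$, all $\beta\in[1,\infty]$ and every stationary Gibbs law,*
$$\rho(0<\omega\le t)\le C(R^2t)^\eta\qquad(t>0),\tag{3}$$
$$\mathbf E_\nu\big[|\phi_0-M|^2\,\big|\,\mathcal I\big]\le\delta(R),\qquad\psi(M)\ge\max\psi-\delta(R)\quad\text{a.s.}\tag{4}$$

In particular, if $\beta_1$ is ordered and $R$ is large, then $M\ne0$ a.s. for all $\beta\ge\beta_1$.

An atom of an $SO(m)$-invariant law has a finite orbit. Since the group is connected, it is a fixed point. The only fixed $[u]$ is $[0]$. Hence:

$(*)$ *If $M\neq0$ a.s. under the law of a metastate, then the law of $[M]$ given $\xi$ is non-atomic and does not depend on $\xi$.*

## 3 Ground states

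**Theorem 3.1.** *Let $d\ge1$, $\beta=\infty$ and $w\in\mathcal P_R$, with $R$ sufficiently large. For every metastate and almost every $\xi$:*

*(a) $\kappa_\xi$ has no atoms, and $\kappa_\xi$-almost every $\mu$ is uniform on the colour permutations of a single ground state.*

*(b) Two ground states $\sigma,\sigma'$ drawn independently from the metastate are a.s. incongruent: for some $z$, we have $\delta(\sigma_x,\sigma_{x+z})\ne\delta(\sigma'_x,\sigma'_{x+z})$ for a positive density of sites $x$.*

*Proof.* Since $J>0$, two configurations on the torus that are not colour permutations of each other have different energies as polynomials in $\xi$. So $\mu_N$ is a.s. uniform on one orbit, and this property passes to the limit. Thus $[M]$ is a function of $(\xi,\mu)$, and (a) follows from lemma 2.1 and $(*)$.

Two independent draws lie in different orbits, so they differ in some $\delta(\sigma_x,\sigma_{x+z})$. The triple $(\xi,\sigma,\sigma')$ is stationary, and the ergodic theorem gives (b). ∎

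By (4), $M$ lies close to $\mathcal M$. We never need to identify this set for $q\ge3$. At $\beta=\infty$ doing so means maximizing $\sum_a|\int_{A_a}v\,d\gamma|^2$ over partitions of $\mathbb R^m$, which is the propeller problem [KN, H]. Three sectors give $9/(8\pi)$ and two half-spaces give $1/\pi$. For $q\ge3$ and $m\ge2$, the two-colour states considered in [vES] are therefore not the maximizers.

## 4 Positive temperatures

**Theorem 4.1.** *Let $d=1$ and $R\ge1$. There is a dense $G_\delta$ set $\mathcal G\subset\mathcal K_R$ such that for all $w\in\mathcal G$, all $q,m\ge2$ and all $1\le\beta<\infty$, every metastate has the form*
$$\kappa_\xi=\int_V\delta_{\bar\mu_{\xi,u}}\,\lambda(du),\qquad\bar\mu_{\xi,u}=\frac1{q!}\sum_{\tau\in\mathfrak S_q}\mu_{\xi,\tau u}.$$
*Here $\lambda$ is a non-random $O(m)\times\mathfrak S_q$-invariant law. For $\mathbf P\otimes\lambda$-almost every $(\xi,u)$, the measure $\mu_{\xi,u}$ is an extremal Gibbs measure under which $M=u$.*

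*If $\beta_1$ is ordered and $R\ge R_0(q,m,K,\beta_1)$, then for all $\beta_1\le\beta<\infty$ we have $\lambda(\{0\})=0$, and $\kappa_\xi$ has a.s. no atoms.*

For $q=2$ each state in the last assertion is exactly one pair of pure states, and its direction $u/|u|$ is uniform on the sphere. The law $\lambda$ may depend on the subsequence defining the metastate.

**Theorem 4.2.** *Let $d\ge1$, let $\beta<\infty$ be ordered, and let $\epsilon>0$. For all sufficiently large $R$ and all $w\in\mathcal P_R$:*

*(a) In every stationary Gibbs law, a.s. $M\ne0$, $\operatorname{dist}(M,\mathcal M)\le\epsilon$ and $\mathbf E_\nu[|\phi_0-M|^2\,|\,\mathcal I]\le\epsilon$.*

*(b) For almost every $\xi$ there are uncountably many extremal Gibbs measures.*

*(c) For every metastate, $\kappa_\xi$ has a.s. no atoms. Under $\kappa_\xi$-almost every $\mu$, the order parameter lies within $\epsilon$ of a single orbit $[u]$.*

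### 4.1 Selection by the disorder

Put $X_x=-\nabla_{\xi_x}H=\phi_xe^{\sigma_x}$. Since $\xi$ is independent of $\mathcal I$, there is an $\mathcal I$-measurable random element $\Gamma$ of $L^2(\mathbf P;\mathbb R^m)$ with
$$\int g\cdot\Gamma\,d\mathbf P=\mathbf E_\nu[\,g(\xi)\cdot X_0\,|\,\mathcal I\,]\qquad\text{for all }g\in L^2(\mathbf P;\mathbb R^m).$$

**Lemma 4.1.** *Let $\beta<\infty$ and let $\nu$ be the law of a metastate. For almost every $(\xi,\mu)$, the element $\Gamma$ is $\mu$-a.s. constant.*

*Proof.* Let $g$ be a smooth compactly supported function of finitely many patterns, and let $g_x$ be its translates. For a cube $\Lambda$ in a large torus put
$$Y=\frac1{|\Lambda|}\sum_{x\in\Lambda}g_x\cdot X_x,\qquad D=\sum_{x\in\Lambda}g_x\cdot\nabla_{\xi_x}.$$
Then $DH=-|\Lambda|Y$, so that
$$D\,\mu_N(Y)=\mu_N(DY)+\beta|\Lambda|\operatorname{Var}_{\mu_N}(Y).$$
We have $|Dg_x|\le C$, $|DX_x|\le C$ and $|X_x|\le\sum_yJ(x-y)|\xi_y|$. Hence $\mathbf E\,\mu_N(|DY|)\le C$ and $\mathbf E\,\mu_N(Y^2)\le C$. Gaussian integration by parts gives
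$$\mathbf E\,D\mu_N(Y)=\mathbf E\Big[\mu_N(Y)\sum_{x\in\Lambda}(\xi_x\cdot g_x-\operatorname{div}_{\xi_x}g_x)\Big]\le C|\Lambda|^{1/2},$$
because the summands are centred and finitely dependent. Therefore $\mathbf E\operatorname{Var}_{\mu_N}(Y)\le C|\Lambda|^{-1/2}$.

Uniformly in $N$, the function $Y$ is approximable in $L^2$ by bounded continuous local functions, so the bound passes to the metastate. As $\Lambda$ grows, $Y\to\int g\cdot\Gamma\,d\mathbf P$ in $L^2(\nu)$. A countable dense family of $g$ completes the proof. ∎

### 4.2 Power laws

*Proof of theorem 4.2.* Part (a) follows from (4) and compactness. For fixed $\xi$,the law of a metastate gives a Gibbs measure under which the tail variable $M$ is non-atomic, by $(*)$. This proves (b).

For (c), let $\Gamma_0(v)$ be the $\mathbf P$-average of $\Gamma$ given $\xi_0=v$. Put $\phi'=\phi_0-J(0)S_0$. The DLR equation at the origin gives
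$$\mathbf E_\nu[X_0\,|\,\xi,(\sigma_y)_{y\ne0}]=\nabla\Psi_{\phi'}(\xi_0)+J(0)\xi_0 .$$
Also $|\nabla\Psi_{\phi'}(v)-\nabla\Psi_M(v)|\le|\phi'-M|\,(1+2\beta|M||v|)$. By Cauchy-Schwarz,
$$\|\Gamma_0-\nabla\Psi_M\|_{L^1(\gamma)}\le C_\beta\Big(\mathbf E_\nu[|\phi_0-M|^2\,|\,\mathcal I]^{1/2}+J(0)\Big).\tag{5}$$
The right side tends to zero as $R\to\infty$.

The function $\nabla\Psi_u$ determines $\sum_ae^{\beta v\cdot ue^a}$, and hence $[u]$. So $[u]\mapsto\nabla\Psi_u\in L^1(\gamma)$ is continuous and injective. On the compact set $|u|\le\sqrt m$ its inverse is uniformly continuous. By lemma 4.1 and (5), under almost every $\mu$ all values of $M$ are within $\epsilon$ of one orbit.

Rotations act by $\Gamma_0(v)\mapsto O\Gamma_0(O^{-1}v)$, and they preserve the law of $\Gamma_0$. The fixed points of $SO(m)$ form a closed subset of $L^1(\gamma)$, which contains $\nabla\Psi_u$ only if $u=0$. It is thus at positive distance from the compact set $\{\nabla\Psi_u:u\in\mathcal M\}$. For large $R$, (a) and (5) show that $\Gamma_0$ is a.s. not a fixed point, so its law has no atoms. Since $\Gamma_0$ is a function of $(\xi,\mu)$ and is independent of $\xi$, the measure $\kappa_\xi$ has no atoms either. ∎

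### 4.3 Generic kernels on the chain

Let $d=1$. For a symmetric kernel $J_0\ge0$ with $\sum_x|x|J_0(x)<\infty$ and a field $h\in V$, consider
$$H_0=-\frac12\sum_{x,y}J_0(x-y)\,S_x\cdot S_y-h\cdot\sum_xS_x .$$
Take two boundary conditions outside $[-n,n]$, and the total variation distance between the resulting laws of the spins in $[-k,k]$. Let $D_{n,k}(\xi)$ be the supremum of this distance over the boundary conditions, $1\le\beta\le k$ and $|h|\le k$.

**Lemma 4.2.** *For almost every $\xi$, the Hamiltonian $H_0$ has a unique Gibbs measure for all $h$ and all $\beta<\infty$. Moreover $\mathbf E\,D_{n,k}\to0$ as $n\to\infty$.*

*Proof.* The variables $W_n=\sum_{|x|\le n<|y|}J_0(x-y)|\xi_x||\xi_y|$ have bounded means, so $\liminf W_n<\infty$ a.s. The marginals on $[-n,n]$ of any two Gibbs measures have density ratio at most $e^{4\beta W_n}$. All Gibbs measures are therefore equivalent, and so there is only one [BLP].

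For fixed $(\beta,h)$, the supremum over boundary conditions then decreases to zero in $n$. It is continuous in $(\beta,h)$. Dini's theorem and dominated convergence finish the proof. ∎

Let $\mathcal G_k$ be the set of $w\in\mathcal K_R$ for which there are $J_0$ as above, $n\ge k$ and $t>0$ such that, with $J_1=J-J_0$,
$$\sum_x|J_1(x)|<2^{-k},\qquad\mathbf E\,D_{n,k}<2^{-k}\quad\text{for all }q,m\le k,\tag{6}$$
$$n^2\Big((R^2t)^{\eta/2}+\sup_{\omega(p)>t}|\hat J_1(p)|+\sup_x|J_1(x)|\Big)<2^{-k}.\tag{7}$$
For fixed $(J_0,n,t)$ these conditions are open in $J\in\ell^1$. So $\mathcal G_k$ is open.

It is also dense. Given $w$, choose $\ell_*$ with $w(\ell>\ell_*)$ as small as we wish, and let $J_0$ be the contribution of the scales $\ell\le\ell_*$. Choose $n$ by lemma 4.2, and then choose $t$ small. Now multiply every scale $\ell>\ell_*$ by a large factor. This increases $f$, so it preserves (1), and it makes the last two terms in (7) arbitrarily small. It changes $w$ by at most $w(\ell>\ell_*)$ in total variation.

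Thus $\mathcal G=\bigcap_k\mathcal G_k$ is a dense $G_\delta$.

Fix $w\in\mathcal G$, and fix data $(J_0^k,n_k,t_k)$ for each $k$. Let $\mu^k_{\xi,u}$ be the Gibbs measure of lemma 4.2 for the kernel $J_0^k$ and the field $h=\hat J_1^k(0)u$. Define
$$\mu_{\xi,u}=\lim_{k\to\infty}\mu^k_{\xi,u}$$
whenever the weak limit exists. This definition is covariant under translations and colour permutations.

**Lemma 4.3.** *Let $\beta<\infty$ and let $\nu$ be a stationary Gibbs law. For $\nu$-almost every $(\xi,\sigma)$, the extremal component of $\nu(\cdot\,|\,\xi)$ that contains $\sigma$ is $\mu_{\xi,M(\xi,\sigma)}$.*

*Proof.* Take $k\ge\max(q,m,\beta)$, put $\Lambda=[-n_k,n_k]$, and drop the index $k$ from the data. Let $h=\hat J_1(0)M$. It does not depend on the spins in $\Lambda$. By (3),
$$\mathbf E_\nu|(J_1*S)_0-h|^2=\int_{p\ne0}\hat J_1^2\,d\rho\le C(R^2t)^\eta+m\sup_{\omega>t}\hat J_1^2 .$$
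Fix the spins outside $\Lambda$. As functions of the spins in $\Lambda$, the Hamiltonians $H$ and $H_0$ differ, up to a constant, by at most
$$\mathcal E=\sum_{x\in\Lambda}|\xi_x|\,|(J_1*S)_x-h|+\frac32\sup|J_1|\Big(\sum_{x\in\Lambda}|\xi_x|\Big)^2,$$
where $J_1*S$ is evaluated in the actual configuration. By (7), $\mathbf E_\nu\mathcal E\le C2^{-k}$.

The two conditional Gibbs distributions in $\Lambda$ are within $4\beta\mathcal E$ in total variation. Together with (6), this shows that the expected distance on $[-k,k]$ between $\nu(\cdot\,|\,\xi,\sigma_{\Lambda^c})$ and $\mu^k_{\xi,M}$ is at most $C\beta2^{-k}$. By Borel-Cantelli it tends to zero a.s. The first measure converges a.s. to the extremal component containing $\sigma$ [G, Chapter 7]. ∎

Let $\mathcal U$ be the set of $u$ such that, for almost every $\xi$, the measure $\mu_{\xi,u}$ exists and is an extremal Gibbs measure under which $M=u$. Since $M$ is independent of $\xi$, lemma 4.3 gives $M\in\mathcal U$ a.s. It also gives
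$$\Gamma(\cdot)=\mu_{\,\cdot\,,M}(X_0).\tag{8}$$

**Lemma 4.4.** *If $u,u'\in\mathcal U$ and $\mu_{\xi,u}(X_0)=\mu_{\xi,u'}(X_0)$ for almost every $\xi$, then $[u]=[u']$.*

*Proof.* By translation covariance the equality holds for every $X_x$. Fix a finite set $\Lambda$ and typical patterns outside it.

When $\xi_\Lambda$ is changed, uniqueness implies that $\mu^k_{\xi,u}$ is reweighted by the corresponding Boltzmann factor. By (6) and Borel-Cantelli, $\sum_y|J_1^k(x-y)||\xi_y|\to0$ for every $x$. These factors therefore converge, uniformly in $\sigma$, to the one for $H$. So $\mu_{\xi,u}$ exists for every $\xi_\Lambda$, and it is obtained by reweighting the measure $\mu^\circ$ that belongs to $\xi_\Lambda=0$.

The normalizing constant is
$$Z(\xi_\Lambda)=\sum_ce^{\beta E_c(\xi_\Lambda)}\Phi_c(\xi_\Lambda).$$
Here $c$ runs over the $\mathfrak S_q$-orbits of configurations in $\Lambda$, and
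$$E_c=\frac12\sum_{x,y\in\Lambda}J(x-y)S_x\cdot S_y,\qquad \Phi_c=\mu^\circ\Big(\mathbf 1_{\{\sigma_\Lambda\in c\}}\exp\Big[\beta\!\sum_{x\in\Lambda,\,y\notin\Lambda}\!J(x-y)S_x\cdot S_y\Big]\Big).$$
The term $c$ divided by $Z$ is the probability of the orbit $c$. The $E_c$ are distinct quadratic forms in $\xi_\Lambda$, because $J>0$. The $\Phi_c$ are entire functions of exponential type, because $\sum_yJ(x-y)|\xi_y|<\infty$.

Define $Z'$ and $\Phi_c'$ in the same way from $u'$. We have $\nabla_{\xi_x}\log Z=\beta\mu_{\xi,u}(X_x)$ and $Z(0)=Z'(0)=1$. The hypothesis thus gives $Z=Z'$.

Choose a real direction $v$ for which the numbers $E_c(v)$ are distinct. Then
$$\sum_ce^{\beta E_c(v)z^2}(\Phi_c-\Phi_c')(zv)=0\qquad\text{for all }z.$$
Suppose some of the differences do not vanish identically, and take among them the one with the largest $E_c(v)$. On the real axis it is $O(e^{-az^2})$ for some $a>0$, so its Fourier transform is analytic. By the Paley-Wiener theorem this transform also has compact support. It must then vanish, a contradiction.

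Such directions are dense, so $\Phi_c=\Phi_c'$ for all $c$. Hence $\mu_{\xi,u}$ and $\mu_{\xi,u'}$ give the same probability to every orbit in every $\Lambda$. Their symmetrizations agree, and comparing the laws of $M$ gives $[u]=[u']$. ∎

*Proof of theorem 4.1.* Apply lemma 4.3 to the law of the metastate, and let $\lambda$ be the law of $M$. The extremal component containing $\sigma$ is a limit of DLR kernels, so it does not depend on the Gibbs measure being decomposed. Therefore, for almost every $(\xi,\mu)$,
$$\mu=\int\mu_{\xi,M(\xi,\sigma)}\,\mu(d\sigma).$$
By lemma 4.1, equation (8) and lemma 4.4, the orbit $[M]$ is $\mu$-a.s. equal to a constant $[u]$. Since $\mu$ is $\mathfrak S_q$-invariant, $M$ is uniform on this orbit, and so $\mu=\bar\mu_{\xi,u}$.

The law of $M$ is independent of $\xi$ and invariant under $O(m)\times\mathfrak S_q$. This proves the formula for $\kappa_\xi$. The last assertion follows from lemma 2.1 and $(*)$. ∎

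## A Fluctuations at long wavelengths

In this appendix we prove lemma 2.1. Let $Z_\Lambda$ be the partition function with free boundary conditions, and put
$$P=\limsup_\Lambda\frac{\mathbf E\log Z_\Lambda}{\beta|\Lambda|}$$
along cubes. For a stationary Gibbs law $\nu$ and a cube $B$, let
$$h_B=\frac{\operatorname{Ent}(\sigma_B\,|\,\xi_B)}{\beta|B|},$$
where $\operatorname{Ent}$ is the conditional Shannon entropy. At $\beta=\infty$ all entropy terms are zero.

**Lemma A.1.** *For every cube $B$, we have $P\le h_B+\frac12\int\hat J\,d\rho$.*

*Proof.* Given $\xi$ and $\sigma_{\Lambda^c}$, the law of $\sigma_\Lambda$ maximizes entropy minus $\beta$ times energy. The interaction across the boundary is bounded by a function of $\xi$ with mean $o(|\Lambda|)$. Hence
$$\frac1\beta\mathbf E\log Z_\Lambda\le\frac1\beta\operatorname{Ent}(\sigma_\Lambda\,|\,\xi,\sigma_{\Lambda^c})+\frac12\sum_{x,y\in\Lambda}J(x-y)\,\mathbf E_\nu\,S_x\cdot S_y+o(|\Lambda|).$$
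Cover $\Lambda$ by translates of $B$ and use subadditivity of the entropy. ∎

**Lemma A.2.** *Let $r\ge1$ be an integer and let $L\ge2$ be a multiple of $r$. Then, with $C=C(d,q,m)$,*
$$\int\big(f(\omega)-\omega L^2f(L^{-2})\big)_+\,d\rho\le C\big(r^{-d/2}\sqrt{\log2r}+\varepsilon\big),\qquad\varepsilon=\frac1L\int\min(\ell,r)\,w(d\ell).$$

*Proof.* Let $B=\{1,\dots,L\}^d$. Scalar products $(\cdot,\cdot)$ and norms $\|\cdot\|$ are sums over $B$.

*Step 1: reflections.* Let $\Delta_B$ be the graph Laplacian of $B$, and put $J^*=1-f(-\Delta_B)$. Let $\varpi:\mathbb Z^d\to B$ be the folding map given by reflections in the hyperplanes $x_i\in\frac12+L\mathbb Z$. By the method of images $J^*=J_B+Q$, where for $x,y\in B$
$$J_B(x,y)=J(x-y),\qquad Q(x,y)=\sum_{z\notin B,\ \varpi z=y}J(x-z).$$
The matrix $Q$ is symmetric and substochastic, so $\|Q\|\le1$.

Let $\chi_p(x)=|B|^{-1/2}e^{ip\cdot x}$ and $\hat J^*(p)=(\chi_p,J^*\chi_p)$. Then $\mathbf E_\nu(S,J^*S)=|B|\int\hat J^*d\rho$.

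We have $(\chi_p,-\Delta_B\chi_p)\le\omega(p)$. By Jensen's inequality, $1-\hat J^*\le f(\omega)$. The nonzero eigenvalues of $-\Delta_B$ are at least $L^{-2}$, and $f(t)/t$ is decreasing. So also $1-\hat J^*\le\omega L^2f(L^{-2})$. Therefore
$$\hat J^*-\hat J\ge\big(f(\omega)-\omega L^2f(L^{-2})\big)_+.\tag{9}$$

*Step 2: cells.* Divide $\mathbb Z^d$ into cells of side $r$ that are compatible with $B$. Let $\Pi$ be averaging over the cells. We claim that
$$\sum_{x,y\in B}|Q-\Pi Q\Pi|(x,y)\le C\varepsilon|B|.\tag{10}$$
It suffices to treat a single kernel $k=e^{\ell^2\Delta}(0,\cdot)$. The map $\varpi$ sends cells to cells. So the left side is at most
$$\sum_{x\in B,\,z\notin B}|k(x-z)-\bar k(x,z)|,$$
where $\bar k$ is the average of $k(x'-z')$ over the cells of $x$ and $z$. At most $|B||v|_1/L$ of these pairs have $x-z=v$.

If $\ell\le r$, the sum is at most $2|B|L^{-1}\sum_v|v|_1k(v)\le C|B|\ell/L$. If $\ell>r$, it is at most
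$$\frac{C|B|}L\max_{|y|_\infty<2r}\sum_v|v|_1\,|k(v+y)-k(v)|\le\frac{C|B|r}L .$$
Here we used $\sum_v|\nabla k(v)|\le C/\ell$ and $\sum_v|v|_1|\nabla k(v)|\le C$. These follow by summation by parts, since $k$ is a product of symmetric unimodal kernels. This proves (10).

By (10), for any field with $\mathbf E|S_x|^2\le m$, replacing $(S,QS)$ by $(\Pi S,Q\Pi S)$ changes its mean by at most $C\varepsilon|B|$.

For a profile $u:B\to V$ that is constant on cells, define
$$G_u(S)=\tfrac12(S,J_BS)+(\Pi S,Qu)-\tfrac12(u,Qu)-\tfrac12\|\Pi S-u\|^2,$$
$$F(u,\xi)=\frac1\beta\log\sum_{\sigma_B}e^{\beta G_u(S)}.$$
Since $\|Q\|\le1$,
$$0\le\tfrac12(S,J_BS)+\tfrac12(\Pi S,Q\Pi S)-G_u(S)\le\|\Pi S-u\|^2.\tag{11}$$

*Step 3: a trial state.* Fix a deterministic $u$. Draw $\sigma_B$ with weights $e^{\beta G_u}$, and let $\bar S$ be the mean of $S$ over spins and patterns. Tile $\mathbb Z^d$ by copies of $B$. In each copy use the same rule, transported by $\varpi$ and applied to that copy's own patterns.

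The copies are independent, and the mean of $S_z$ is $\bar S_{\varpi z}$. The Gibbs variational principle gives
$$|B|P\ge\frac1\beta\operatorname{Ent}(\sigma_B\,|\,\xi_B)+\tfrac12\mathbf E(S,J_BS)+\tfrac12(\bar S,Q\bar S),$$
with entropy and mean taken in the trial state. Apply (10) and the first inequality of (11) to $\bar S$, and use $\|\Pi\bar S-u\|^2\le\mathbf E\|\Pi S-u\|^2$. We get
$$|B|P\ge\mathbf E\,F(u,\xi)-C\varepsilon|B|.\tag{12}$$

*Step 4: the profile carries little information.* Now draw $(\xi,\sigma)$ from $\nu$. Let $U$ be $\Pi S$ plus independent Gaussian noise, constant on cells, with variance $r^{-d}$ in each coordinate. By the capacity bound for a Gaussian channel, the mutual information $I$ between $U$ and $(\xi_B,\sigma_B)$ satisfies
$$I\le\tfrac12(L/r)^d\dim V\,\log(1+mr^d)\le C|B|r^{-d}\log2r .$$
We have $\operatorname{Ent}(\sigma_B\,|\,\xi_B)\le\operatorname{Ent}(\sigma_B\,|\,\xi_B,U)+I$. Apply the Gibbs variational principle conditionally on $(\xi_B,U)$, together with (10) and (11). Since $\beta\ge1$, this gives
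$$|B|\Big(h_B+\tfrac12\int\hat J^*d\rho\Big)\le\mathbf E\,F(U,\xi)+I+C|B|(r^{-d}+\varepsilon).\tag{13}$$

Talagrand's inequality [T] states that $W_2(\mu,\gamma_n)^2\le2D(\mu\|\gamma_n)$, where $\gamma_n$ is the standard Gaussian measure, $W_2$ the Wasserstein distance and $D$ the relative entropy. Apply it to the law of $\xi_B$ given $U$. We obtain standard Gaussian patterns $\xi'_B$, independent of $U$, with $\mathbf E\|\xi-\xi'\|^2\le2I$.

For fixed spins the map $\xi\mapsto S$ is a linear isometry. Hence
$$|F(u,\xi)-F(u,\xi')|\le C(\|\xi\|+\|\xi'\|+\|u\|)\,\|\xi-\xi'\|.$$
By Cauchy-Schwarz and (12),
$$\mathbf E\,F(U,\xi)\le\mathbf E\,F(U,\xi')+C\sqrt{|B|I}\le|B|P+C\varepsilon|B|+C\sqrt{|B|I}.$$
Insert this in (13) and use lemma A.1. The terms $h_B$ cancel, and we obtain the required bound for $\int(\hat J^*-\hat J)\,d\rho$. Now apply (9). ∎

*Proof of lemma 2.1.* Put $s'=s$ for $\mathcal P_R$ and $s'=0$ for $\mathcal K_R$. In both cases $f(t)\le K(R^2t)^{s'/2}$. Since $w(\ell>t)\le2f(t^{-2})$ and $s'<1$, we have $\varepsilon\le C(r/L)(R/r)^{s'}$.

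Choose $0<b<a<1$ with
$$a(2-s')<2-s,\qquad bd>2s,\qquad a-b(1-s')>s.$$
For $\mathcal P_R$ take $2s/d<b<1$ and $s+b(1-s)<a<1$. For $\mathcal K_R$ take $b=0.55$ and $a=0.85$.

For large $y$ put $r=\lceil Ry^b\rceil$ and $L=r\lceil y^{a-b}\rceil$. On the shell $\frac12<R^2y^2\omega\le1$ we have
$$f(\omega)\ge cy^{-s},\qquad\omega L^2f(L^{-2})\le Cy^{2a-2-as'}=o(y^{-s}).$$
By lemma A.2 the $\rho$-mass of the shell is at most
$$Cy^s\big(y^{-bd/2}\sqrt{\log2y}+y^{b(1-s')-a}\big)\le Cy^{-2\eta}$$
for some $\eta>0$. Summing over shells proves (3) for small $R^2t$. For the remaining $t$ it is trivial.

Next we show that $\int_{p\ne0}\hat J\,d\rho\to0$ uniformly as $R\to\infty$. Fix $Y>1$.

- The region $0<R^2\omega<1/Y$ contributes at most $CY^{-\eta}$, by (3).
- The region $R^2\omega>Y$ contributes at most $mK/Y$, by (1).
- In the remaining region use lemma A.2 with $r=\lceil R^{1/4}\rceil$ and $L=r^2$. There $f(\omega)\ge K^{-1}Y^{-s/2}$ and $\omega L^2\le16Y/R$. Since $\varepsilon\le1/r$, the mass of this region tends to zero.

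Letting $Y\to\infty$, we obtain a uniform bound $\int_{p\neq0}\hat J\,d\rho\le\delta(R)$ with $\delta(R)\to0$.

We have $\mathbf E_\nu|\phi_0-M|^2=\int_{p\ne0}\hat J^2d\rho\le\delta(R)$. Applying this to $\nu$ conditioned on invariant events gives the first part of (4).

For the second part, the product trial state with weights $e^{\beta u\cdot S_x}$ shows that $P\ge\psi(u)$ for every $u$. On the other hand, take $u=\mathbf E_\nu M$. The one-site variational principle gives $h_{\{0\}}+|u|^2\le\int\Psi_u\,d\gamma$. By lemma A.1,
$$\max\psi\le P\le\psi(u)+\tfrac12\mathbf E_\nu|M-u|^2+\tfrac12\delta(R).$$
Condition on $M$ lying in a small ball around a point of its support, and shrink the ball. This proves (4). ∎

## B The exponent on the chain

**Lemma B.1.** *Let $d=1$ and $J(x)\propto(R+|x|)^{-1-s}$ with $s\ge1/2$, and let $\beta<\infty$. In every stationary Gibbs law, a.s. $\Gamma_0(v)$ is parallel to $v$ for almost every $v$.*

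The fields with this property form a closed subset of $L^1(\gamma)$, which contains $\nabla\Psi_u$ only if $u=0$. Inequality (5) holds for these kernels too. So for every ordered $\beta<\infty$ and all small $\epsilon$, conclusion (a) of theorem 4.2 is false for all large $R$ when $s\ge1/2$. This is the threshold that the Imry-Ma argument predicts; compare [AW].

*Proof.* Let $A$ be an antisymmetric $m\times m$ matrix, and put $T_x=A\xi_x\cdot X_x$. Let $\varphi$ be a bounded function on $\mathbb R^m$ with $\int\varphi\,d\gamma=0$.

Fix $z\ne0$ and $k>|z|$. In a long interval $B$, replace $\xi_x$ by $e^{\theta\varphi(\xi_{x+z})A}\xi_x$ for those $x\in k\mathbb Z$ with $x,x+z\in B$. This is a measure-preserving bijection of $\xi_B$. Use the image of the law of $(\xi_B,\sigma_B)$ as a trial state for $Z_B$. Its conditional entropy is unchanged. Lemma A.1, which needs only summability of $J$, then gives
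$$P\ge P+\frac\theta k\,\mathbf E_\nu[T_0\varphi(\xi_z)]-C\theta^2 .$$
Hence $\mathbf E_\nu[T_0\varphi(\xi_z)]=0$. For $\Lambda=\{1,\dots,L\}$ it follows that
$$L\,\mathbf E_\nu[T_0\varphi(\xi_0)]=\mathbf E_\nu\Big[\sum_{x\in\Lambda}T_x\sum_{z\in\Lambda}\varphi(\xi_z)\Big].\tag{14}$$
By antisymmetry the interior terms cancel in the sum of the $T_x$, so that
$$\sum_{x\in\Lambda}T_x=\sum_{x\in\Lambda,\,y\notin\Lambda}J(x-y)\,AS_x\cdot S_y .$$

For $s>1/2$ this is $o(\sqrt L)$ in $L^2$. For $s=1/2$, the rescaled kernel converges to a multiple of $|a-b|^{-3/2}$, which is integrable on $[0,1]\times[0,1]^c$. Approximate it by step functions and use the ergodic theorem in $L^4$. The sum divided by $\sqrt L$ then converges in $L^2$ to a multiple of $AM\cdot M=0$.

In both cases (14) and Cauchy-Schwarz give $\mathbf E_\nu[T_0\varphi(\xi_0)]=0$, and also $\mathbf E_\nu T_0=0$. Thus $\mathbf E_\nu[T_0\,|\,\xi_0]=0$. Conditioning on invariant events gives $Av\cdot\Gamma_0(v)=0$ for all antisymmetric $A$. ∎
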